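# Joint Query Elimination for Private Model Reusability Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a reusability score that depends on the records of several data providers can be evaluated without pooling the records. Synergistic learning uses both single-provider queries and joint queries, and we ask which joint queries can be replaced by differentially private single-provider queries. We prove a dichotomy, for any number of providers, for all scores computed by analytic operations and sign tests on bounded inputs. If the score can order the records of two providers, then no number of rounds or records suffices. Otherwise, two rounds and polynomially many records suffice. For general Boolean scores, we show that a combinatorial dimension can characterize the replaceable queries if and only if there are only two providers or only one round. Moreover, with three providers, every additional round makes new queries replaceable.

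## 1 Introduction

Model reusability evaluation (MRE) predicts how well a pre-trained model will transfer to a target task. For small target datasets, Ding et al. [2022] learn the MRE function in advance with the help of data providers. Their method, synergistic learning, uses two kinds of queries. An `SQUERY` is answered by one provider from her own records. An `MQUERY` evaluates a function of records pooled from several providers. Pooling conflicts with the aim of a learnware market [Zhou and Tan, 2022], in which raw data stay with their owners. Ding et al. therefore reserve `MQUERY` for functions that `SQUERY` cannot reproduce, but they give no criterion for recognizing these functions.

In this work, we ask when `MQUERY` can be removed altogether. The question needs a privacy constraint, since otherwise an `SQUERY` could return the raw sample. We use approximate differential privacy, and place no limit on sample size, message length or computation.

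Two observations guide the answer. A provider can privately announce an exact structure shared by many of her records, such as a surface containing them, however long its description is. She cannot privately announce where her records lie in a dense order. These two facts turn out to determine the answer for a broad class of scores, but not for all scores. Our contributions are as follows.

**A dichotomy for tame scores.** For scores built from analytic operations and sign tests, a comparison between two providers is the only reason to need `MQUERY` (Theorem 3.1).

**Algorithm design.** One two-round protocol evaluates every such score that contains no comparison (Section 4).

**Limits of characterization.** For general Boolean scores, we determine for which numbers of providers and rounds a characterizing dimension exists. None exists for three providers and two or more rounds (Theorem 3.2).

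**A round hierarchy.** For every $r$, some three-provider score can be evaluated in $r+1$ rounds but not in $r$ rounds, whatever the sample size (Theorem 3.3).

## 2 Problem Setup

In this section, we define joint queries and what it means to replace them.

### 2.1 Joint Queries

There are $Q\ge2$ providers. Provider $i$ has a record space $\mathcal Z_i$ and an unknown distribution $\mu_i$ on it. A task is a tuple $\mu=(\mu_1,\dots,\mu_Q)$. A *query* is a public function $\psi:\prod_i\mathcal Z_i^K\to[0,1]$ of $K$ records from each provider. Its score is

$$v_\psi(\mu)=\mathbb E_{z_1\sim\mu_1^K,\dots,z_Q\sim\mu_Q^K}[\psi(z_1,\dots,z_Q)].$$

For example, $\psi$ may fit a prediction head for a fixed pre-trained model on some records and test it on the others. Averaging over permutations of each provider's $K$ records preserves $v_\psi$. We therefore always assume that $\psi$ is symmetric in this sense.

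With `MQUERY`, every score is easy to estimate privately: average $\psi$ over disjoint batches and add Laplace noise.

### 2.2 Private Realization

In a *protocol*, provider $i$ holds a sample $S_i\sim\mu_i^n$. In each round, all providers simultaneously answer an `SQUERY`. An answer may depend on the provider's sample, her private coins, the platform's public coins, and all earlier answers. The transcript $T$ consists of the public coins and the answers, and it determines an output in $[0,1]$.

The protocol is *$\delta$-private* if $T$ is $(1,\delta)$-differentially private. That is,

$$\Pr[T\in E\mid S]\le e\Pr[T\in E\mid S']+\delta$$

for every event $E$ and all tuples of samples $S,S'$ that differ in one record. The *error* of the protocol is $\sup_\mu\mathbb E|\text{output}-v_\psi(\mu)|$.

A query is *realizable in $r$ rounds* if there are $\delta_n$-private $r$-round protocols with $n$ records per provider, where $\delta_n=n^{-\omega(1)}$ and the error tends to zero. For $r=\infty$, the number of rounds may be any function of $n$, and we simply say *realizable*.

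## 3 Theoretical Analysis

In this section, we state the main results. The proofs are in the appendix (Section A).

### 3.1 Tame Queries

Let each $\mathcal Z_i$ be a semialgebraic subset of $[0,1]^d$. We call $\psi$ *tame* if

$$\psi(z)=g_{\omega(z)}(z),\qquad \omega(z)=(\operatorname{sign}P_1(z),\dots,\operatorname{sign}P_s(z))\in\{-1,0,1\}^s,$$

where the $P_j$ are real-analytic on a neighborhood of $[0,1]^{dQK}$ and each $g_\omega:[0,1]^{dQK}\to[0,1]$ is Lipschitz.

Any finite program that applies globally analytic operations, branches on signs, and clips its output is tame. This includes fixed networks with ReLU, sigmoid, softmax and attention layers, followed by rankings or argmax decisions. Symmetrization preserves tameness.

A *ladder* of length $L$ and gap $\gamma$ is obtained as follows. Choose one record slot from each of two different providers, and freeze all other slots. The ladder consists of records $x_1,\dots,x_L$ and $y_1,\dots,y_L$ for the two free slots such that, for some $c$,

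$$\psi(x_a,y_b)\le c\quad\text{if }a<b,\qquad \psi(x_a,y_b)\ge c+\gamma\quad\text{if }a>b.$$

We say that $\psi$ *compares providers* if, for some $\gamma>0$, it has ladders of gap $\gamma$ and every length.

**Theorem 3.1.** *Let $\psi$ be a tame query, with any $Q$ and $K$.*

1. *If $\psi$ does not compare providers, then for all $\alpha,\delta\in(0,1/2)$ there is a two-round $\delta$-private protocol with error at most $\alpha$ and $n\le\alpha^{-C}\log(1/\delta)$. The constant $C$ depends only on $\psi$.*
2. *If $\psi$ compares providers, then there is $\alpha>0$ such that protocols with $\delta_n=o(n^{-2})$ have error at least $\alpha$ for all large $n$, regardless of the number of rounds.*

*If $\psi$ takes finitely many rational values and its level sets are given as semialgebraic sets over $\mathbb Q$, then it is decidable which case holds.*

The criterion involves only two records at a time, however many providers the score combines. It also shows that a third round never makes a further tame query realizable. The second round is sometimes necessary (Section 5).

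### 3.2 General Queries

One might hope to remove tameness by adding further forbidden patterns to the ladder. The next theorem shows that this is impossible. Here we consider Boolean queries with $K=1$ and countable record spaces. A *restriction* of a query replaces each record space by a subset.

Following the finite-character condition of Ben-David et al. [2019], a *dimension* assigns a value in $\mathbb N\cup\{\infty\}$ to every query, subject to two requirements:

- It is invariant under renaming records, and it does not increase under restriction.
- For every $k$ there is $m(k)$ such that any query of dimension at least $k$ has a restriction of dimension at least $k$ with at most $m(k)$ records per provider.

An example is $\operatorname{Lit}(\psi)$, the largest Littlestone dimension of the classes $\mathcal H_i=\{\psi(\cdot,z_{-i}):z_{-i}\}$ on $\mathcal Z_i$.

**Theorem 3.2.** *Fix $Q\ge2$ and $r\in\{1,2,\dots,\infty\}$. There is a dimension that is finite exactly on the queries realizable in $r$ rounds if and only if $Q=2$ or $r=1$. In these cases, $\operatorname{Lit}$ is such a dimension.*

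The proof constructs a three-provider query $\Phi$ that is realizable in two rounds. For every $m$, it also constructs a non-realizable query $\Psi_m$ whose restrictions to $m$ records per provider all occur inside $\Phi$. The query $\Psi_m$ has no ladder of length four, so tameness cannot be dropped from Theorem 3.1.

For two providers, Theorem 3.2 implies that interaction makes no further query realizable. For three providers, every round does.

**Theorem 3.3.** *For every $r\ge1$, there is a Boolean query with $Q=3$ and $K=1$ that is not realizable in $r$ rounds, but has $(r+1)$-round $\delta$-private protocols with error $\alpha$ and $n=\operatorname{poly}(1/\alpha)\log(1/\delta)$.*

## 4 Evaluation Method

In this section, we describe the protocol behind Theorem 3.1.

A *zero set* of provider $i$ is the set of $x\in\mathcal Z_i$ at which some $P_j$ vanishes, when $x$ is placed in one of her slots and all other slots are fixed. We also count $\emptyset$ as a zero set. A *flat* is an intersection of zero sets, with $\mathcal Z_i$ as the empty intersection. We write $\operatorname{cl}(X)$ for the smallest flat containing $X$.

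The *rank* of a flat $W$ is the largest number of strict inclusions in a chain of flats from $\emptyset$ to $W$. Lemma A.5 bounds all ranks by a constant $h$.

**Algorithm 1** Two-Round Evaluation

1. **Given:** a tame query $\psi$ and an accuracy $\eta$. Set $\tau_h=1$ and $\tau_{j-1}=(\eta\tau_j/(3h^2))^h$.
2. `SQUERY`: for each $j\le h$, each provider releases a private histogram of $\operatorname{cl}(x_1,\dots,x_j)$ over fresh $j$-tuples, with accuracy $\tau_j/4$.
3. For provider $i$, list $\mathcal Z_i$ and, for each $j$, the rank-$j$ flats with estimate at least $3\tau_j/4$ in her $j$-th histogram.
4. From the lists, construct disjoint boxes $A=A_1\times\dots\times A_Q$ and values $c_A$.
5. `SQUERY`: each provider releases private estimates $\hat p_i(A)$ of $\mu_i^K(A_i)$.
6. **Return** $\sum_Ac_A\prod_i\hat p_i(A)$, clipped to $[0,1]$.

**Flat discovery (Lines 2–3).** A flat is reported under a name that depends only on the set, and not on the records that generated it. Each record $x$ is assigned to a listed flat $W(x)$ of least rank that contains it, with ties broken in a fixed order. The thresholds ensure that the records assigned to a flat rarely lie in any given smaller flat.

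**Box construction (Line 4).** The platform cuts each flat into small smooth pieces. On a product of pieces, a jump of $\psi$ along a hypersurface involving two providers would create a ladder. Hence all remaining jumps occur along boundaries that a single provider can recognize. Lemma A.7 makes this precise.

**Box estimation (Lines 5–6).** The mass of a box is the product of the masses of its sides, so no joint query is needed.

## 5 Examples

**One-shot transfer.** Let provider 1 hold the features of one class and provider 2 those of another, in $[0,1]$. A nearest-neighbor head trained on $x\sim\mu_1$ and $y\sim\mu_2$ classifies $x'\sim\mu_1$ correctly when $|x-x'|<|y-x'|$.

Let $\mu_1$ put half its mass at $1/2$ and half on points $1/2+s$. Let $\mu_2$ be supported on points $1/2-t$, with $s,t\in(0.3,0.4)$. The score is then $3/4+\Pr[s<t]/4$. By Lemma A.3, private protocols have limiting error at least $1/8$. Thus `MQUERY` cannot be removed even for this basic transfer score.

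**Surrogate losses.** For fixed tasks and models and a Lipschitz MRE model, the hinge surrogate of Ding et al. [2022] is a Lipschitz function of the records. After rescaling, it is tame. By compactness it does not compare providers, so its expectation can be evaluated without `MQUERY`.

**A query that needs two rounds.** The query $\mathbf I[z_1\le z_2=z_3]$, a relation studied by Terry and Wolf [2021], has no ladder of length four. It is therefore realizable in two rounds. It is not realizable in one round, because $\mathcal H_1$ contains all thresholds. So specifications that are published once do not suffice for it.

## 6 Related Work

**Distributed private estimation.** Distributed differential privacy was developed by Beimel et al. [2008] and McGregor et al. [2010], and we use the latter's connection to information cost. Gopalan et al. [2025] study the communication needed to estimate $v_\psi$ with two parties and no privacy constraint. Bell et al. [2020] and Ghazi et al. [2024] study pairwise statistics in the local model, where each party holds one record. Haghifam et al. [2026] bound the cost of two-party compatibility testing for thresholds and halfspaces under pure privacy. Our setting combines approximate privacy with many records per party, so private answers can carry unbounded information about the task.

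**Private learning and dimensions.** Finite Littlestone dimension characterizes private binary classification [Alon et al., 2019, Bun et al., 2020] and query release [Ghazi et al., 2021]. The positive cases of Theorem 3.2 rest on this work, and Lemma A.3 adapts the Ramsey method of Alon et al. Moran et al. [2026] show that finite Littlestone dimension is insufficient for partial and multiclass learning. Theorem 3.2 excludes every dimension, already for total Boolean queries. Related impossibility results concern other learning problems [Ben-David et al., 2019] and randomized communication [Hambardzumyan et al., 2022].

**Stable relations.** The absence of ladders is slice-wise stability, and finiteness of $\operatorname{Lit}$ is partition-wise stability, in the sense of Chernikov and Towsner [2024]. Hoffmann et al. [2020] classify stable formulas in several ordered structures, which is the closest precedent for Lemma A.7. Flat discovery extends an idea used to release linear spans privately [Singhal and Steinke, 2021].

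**Rounds.** Pointer chasing separates round complexities in communication [Nisan and Wigderson, 1993] and in local privacy [Joseph et al., 2020]. In Theorem 3.3, each pointer has two holders. This yields a total query that separates finite from infinite sample complexity.

## 7 Limitations and Future Work

**Efficiency.** The exponent in Theorem 3.1 can be very large. Finding practical protocols for specific architectures remains open.

**Trust and tasks.** Privacy here is information-theoretic, and all answers go to the platform. Secure computation can implement `MQUERY` and is outside the model. The lower bounds concern worst-case tasks.

**Singular scores.** Tameness excludes singular ratios, such as cosine similarity near the origin. We do not know the right criterion for them.

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

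A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

J. Bell, A. Bellet, A. Gascón, and T. Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. *ITCS*, 2016.

A. Chernikov and H. Towsner. Perfect stable regularity lemma and slice-wise stable hypergraphs. arXiv:2402.07870, 2024.

Y.-X. Ding, X.-Z. Wu, K. Zhou, and Z.-H. Zhou. Pre-trained model reusability evaluation for small-data transfer learning. *NeurIPS*, 2022.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

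B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305, 2024.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

M. Haghifam, K. K. Patel, A. Blum, G. Fanti, and J. Ziani. Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599, 2026.

L. Hambardzumyan, H. Hatami, and P. Hatami. A counter-example to the probabilistic universal graph conjecture via randomized communication complexity. *Discrete Applied Mathematics*, 2022.

D. M. Hoffmann, C.-M. Tran, and J. Ye. Stable formulas in ordered structures. arXiv preprint, 2020.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

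A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

S. Moran, A. Shlimovich, and C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

V. Singhal and T. Steinke. Privately learning subspaces. *NeurIPS*, 2021.

C. Terry and J. Wolf. Irregular triads in 3-uniform hypergraph regularity. arXiv preprint, 2021.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 1994.

Z.-H. Zhou and Z.-H. Tan. Learnware: Small models do big. arXiv:2210.03647, 2022.

## A Theoretical Results

### A.1 Basic Tools

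Our protocols use the stable histogram, combined with uniform convergence for singletons.

**Lemma A.1** (Bun et al. [2016])**.** *There is a $\delta$-private algorithm with the following guarantee. From $\operatorname{poly}(1/\tau,1/\beta)\log(1/\delta)$ independent draws from a distribution $p$ on an arbitrary set, it returns a finitely supported $\hat p$ such that $\sup_u|\hat p(u)-p(\{u\})|\le\tau$ with probability at least $1-\beta$.*

We use this lemma in two ways:

- *Listing at level $\tau$* uses accuracy $\tau/4$ and keeps the items with estimate at least $3\tau/4$. The list contains every item of probability at least $\tau$, and has at most $2/\tau$ items.
- *Measuring $\ell$ boxes* estimates the mass of each side within $\eta/\ell$. This gives any $[0,1]$-weighted sum of the box masses within $Q\eta$.

Each call uses fresh records, and a protocol stops if a list exceeds its size bound. The whole transcript is therefore $\delta$-private. We make the total failure probability smaller than the target accuracy and condition on success.

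The lower bounds use finite sets of records. They rely on the usual rectangle property

$$\Pr[T=t\mid S]=\prod_i a_i(t,S_i).$$

For continuous answers, these are densities with respect to the transcript law under independent uniform samples. In particular, independent inputs and private coins remain independent given the transcript.

**Lemma A.2.** *If $P(E)\le eP'(E)+\delta$ for all events $E$, then $P\{t:P(t)>2eP'(t)\}\le2\delta$.*

*Proof.* The event $E$ in question satisfies $P(E)\le P(E)/2+\delta$. □

Write $U_I$ for the uniform distribution on $I$.

**Lemma A.3** (Comparison)**.** *For all $\gamma>0$ and $n$, there is $L$ such that no two-provider $\delta$-private protocol with records in $[L]$ and $\delta\le\gamma/(64n^2)$ has the following property: whenever $\max I<\min J$, its expected output on $(U_J,U_I)$ exceeds that on $(U_I,U_J)$ by at least $\gamma$.*

*Proof.* Put $\Delta=\gamma/(2n^2)$ and $\eta=\Delta/8$. We may let the providers permute their samples at random. A *pattern* specifies which $n$ of $2n$ increasing records belong to provider 1. By Ramsey's theorem, for large $L$ there is an arbitrarily large $H\subseteq[L]$ on which each pattern determines the expected output within $\eta$.

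Let $I,J$ be the lower and upper halves of $H$. If $H$ is large, records repeat with probability at most $\eta$. So the values of the two extreme patterns differ by at least $\gamma-4\eta\ge\gamma/2$. These patterns are joined by $n^2$ adjacent swaps, each moving a record of provider 1 above a record of provider 2. One swap raises the value by at least $\Delta$.

Freeze the other $2n-2$ records at the ends of $H$, and relabel the middle elements $1,\dots,\ell$. Let $q(x,y)$ be the expected output when the free records are $x$ and $y$. Then $q(b,a)-q(a,b)\ge3\Delta/4$ for $a<b$.

Write the transcript law as $P_{xy}(t)=a_1(t,x)a_2(t,y)$. By Lemma A.2, outside an event of $P_{xy}$-probability $4\delta$, both ratios $a_1(t,x)/a_1(t,1)$ and $a_2(t,y)/a_2(t,1)$ are at most $2e$. Set each ratio to zero where it exceeds $2e$, and multiply the second by the output. This gives $f_x,f'_y\in L^2(P_{11})$ of norm at most $2e$ with

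$$|q(x,y)-\langle f_x,f'_y\rangle|\le4\delta\le\Delta/8.$$

Hilbert's inequality states that the matrix with entries $1/(a-b)$ off the diagonal and zero on it has norm at most $\pi$. Hence

$$\frac\Delta2\,\ell(\ln\ell-1)\le\sum_{a<b}\frac{\langle f_b,f'_a\rangle-\langle f_a,f'_b\rangle}{b-a}\le4\pi e^2\ell.$$

This is false for large $\ell$. □

For $\theta\in\mathbb R^D$, let $\mu_\theta$ be the law of $\operatorname{sign}(\theta+\sigma g)\in\{\pm1\}^D$, where $g$ is standard Gaussian. If $\theta$ is also standard Gaussian, then each bit differs from that of $\operatorname{sign}\theta$ with probability $\arctan(\sigma)/\pi\le\sigma/3$. This remains true conditionally on $\operatorname{sign}\theta$.

**Lemma A.4** (Leakage)**.** *Let $\theta$ be standard Gaussian, let $S\sim\mu_\theta^n$, and let $T$ be the output of a $\delta$-private mechanism applied to $S$. Then*

$$I(\theta;T)\le\Lambda:=2n^2\sigma^{-2}(1+\delta D).$$

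*Proof.* Condition on $\theta$ and the first $k-1$ records, and let $x$ be the $k$-th record. Averaging the privacy inequality gives $P(E\mid x)\le eP(E)+\delta$. By Lemma A.2, for each $x$ the information density $\ln(P(t\mid x)/P(t))$ exceeds $\ln(2e)$ with probability at most $2\delta$. It never exceeds $\ln(1/P(x))$. So the conditional mutual information is at most $\ln(2e)+2\delta D\ln2$. The chain rule gives

$$I(S;T\mid\theta)\le2n(1+\delta D).$$

Let $Y$ be the average of the $n$ vectors $\theta+\sigma g_k$ that generate $S$. By sufficiency, $\theta\to Y\to T$ is a Markov chain. The squared correlation of each coordinate of $Y$ with that of $\theta$ is $\rho^2=1/(1+\sigma^2/n)$.

Gaussian noise with correlation $\rho$ contracts relative entropy to the standard Gaussian by the factor $\rho^2$. This is the semigroup form of the logarithmic Sobolev inequality [Gross, 1975]. Applying it conditionally on $T$ gives

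$$I(\theta;T)\le\rho^2I(Y;T)\le\rho^2I(S;T)=\rho^2\big[I(\theta;T)+I(S;T\mid\theta)\big].$$

All terms are finite, and $\rho^2/(1-\rho^2)=n/\sigma^2$. Rearranging proves the lemma. □

### A.2 Proof of Theorem 3.1

**Impossibility.** This part does not use tameness. Fix a ladder of gap $\gamma$. A symmetric $K$-linear form $F$ satisfies the polarization identity

$$F(\nu_1,\dots,\nu_K)=\frac1{K!}\sum_{\emptyset\ne J\subseteq[K]}(-1)^{K-|J|}|J|^KF(\bar\nu_J,\dots,\bar\nu_J),\qquad\bar\nu_J=\frac1{|J|}\sum_{k\in J}\nu_k.$$

Apply it to each provider, with distributions $\nu,\nu'$ in the free slots and point masses in the frozen slots. It expresses $\mathbb E_{x\sim\nu,y\sim\nu'}\psi(x,y)$ as a combination of at most $2^{QK}$ scores of mixture tasks. The coefficients have absolute sum at most a constant $C_0=C_0(Q,K)$.

Two parties with samples from $\nu$ and $\nu'$ can sample these mixtures by independently replacing records with frozen ones. The first party simulates the remaining providers. Suppose that they run a protocol of error $\alpha$ for each mixture, on disjoint batches. After clipping, they obtain a $\delta$-private protocol with $2^{QK}n$ records and error at most $C_0\alpha$.

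If $\alpha\le\gamma/(4C_0)$, this protocol has the property in Lemma A.3 with gap $\gamma/2$. The ladder may be arbitrarily long, so this is impossible for $\delta_n=o(n^{-2})$ and large $n$.

**Geometric facts.** For the upper bound, *definable* means definable in the real field with restricted analytic functions. A definable family is the collection of fibers of a definable set. We use the following facts [van den Dries and Miller, 1994, van den Dries, 1998]. They also hold with "semialgebraic" in place of "definable".

- The members of a definable family can be partitioned into boundedly many *analytic cells*, which again form a definable family. A cell is a connected analytic submanifold that a coordinate projection maps diffeomorphically onto an open set. In particular, the members have boundedly many connected components.
- A definable subset with empty interior in a cell has smaller dimension than the cell. The frontier $\overline X\setminus X$ of a nonempty definable set has smaller dimension than $X$.
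- One can definably choose a single parameter for each member of a definable family. This provides the names for flats.

**Lemma A.5.** *There is $h$ such that every flat is an intersection of at most $h$ zero sets and has rank at most $h$. In particular, the flats form a definable family.*

*Proof.* Partition $\mathcal Z_i$ into cells of level 0. For every cell $C$ of level $l\le d$ and every zero set $H$, partition $C\cap H$ into cells of level $l+1$. Each level is a definable family, so all these partitions have at most $b$ parts for some constant $b$. If $C\not\subseteq H$, the identity theorem shows that $C\cap H$ has empty interior in $C$, and hence smaller dimension.

Given zero sets $H_1,H_2,\dots$, maintain a partition of their running intersection. At step $k$, replace each current cell $C\not\subseteq H_k$ by the cells of $C\cap H_k$. A cell created at level $l$ has dimension at most $d-l$. So at most $h=b+\dots+b^{d+1}$ cells are ever created. Every strict decrease of the intersection removes a cell, so there are at most $h$ strict decreases. Both claims follow. □

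Call a tuple $z$ of $QK$ records *generic* if every $P_j$ that vanishes at $z$ also vanishes on the entire product of the flats assigned to these records.

**Lemma A.6.** *Given the lists of Algorithm 1, a fresh tuple is generic with probability at least $1-sQK\eta$.*

*Proof.* Fix a provider. Let $X_j$ be the union of her listed flats of rank at most $j$, and put $\beta_j=\sum_{l=1}^j\tau_l^{1/l}$. We claim that

$$\mu_i(H\setminus X_j)\le\beta_j\quad\text{for every flat }H\text{ of rank at most }j.\tag{1}$$

This is trivial for $j=0$. In the induction step, only an unlisted $H$ of rank exactly $j$ needs attention. Put $a=\mu_i(H\setminus X_{j-1})$, and assume $a>\beta_{j-1}$, since otherwise we are done.

By induction, $\mu_i(H\setminus H')\ge a-\beta_{j-1}$ for every proper subflat $H'$. Draw $j$ records. With probability at least $(a-\beta_{j-1})^j$, each lies in $H$ and enlarges the closure until it equals $H$. Since $H$ has rank $j$, their closure is then $H$. As $H$ is unlisted, $(a-\beta_{j-1})^j<\tau_j$. This proves (1).

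A record assigned to a flat $W$ of rank $j$ lies outside $X_{j-1}$. So, for every proper subflat $H$ of $W$,

$$\mu_i\{x\in H:W(x)=W\}\le\beta(W):=\beta_{j-1}\le\eta\tau_j/(3h).$$

At most $3/\tau_j$ flats of rank $j$ are listed. Hence $\sum_W\beta(W)\le\eta$.

Now fix one listed flat $W_l$ for each slot $l$, and a function $P\in\{P_1,\dots,P_s\}$ that is nonzero at some point of $\prod_lW_l$. Replace the records of this point by those of $z$, one slot at a time. If $P(z)=0$, there is a first slot $l$ at which the value becomes zero. The record in that slot lies in a proper subflat of $W_l$ determined by the earlier records.

The probability that $z$ is assigned to these flats and that this happens at slot $l$ is at most

$$\beta(W_l)\prod_{l'\ne l}\Pr[\text{the record in slot }l'\text{ is assigned to }W_{l'}].$$

Summing over the flats gives at most $\eta$. Summing over $l$ and $P$ proves the lemma. □

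**Lemma A.7.** *Suppose that $\psi$ does not compare providers. The lists determine $\operatorname{poly}(1/\eta)$ disjoint boxes $A$ and values $c_A\in[0,1]$ such that every generic tuple $z$ lies in a box $A$ with $|\psi(z)-c_A|=O(\eta)$.*

*Proof.* Partition $[0,1]^d$ into grid cubes of side at most $\eta$. Partition the intersection of each listed flat with each cube into $O(1)$ analytic cells. These cells come from one definable family, independent of $\eta$ and of the lists.

Choose a flat and one of its cells for each slot. Let $M_i$ be the product of provider $i$'s cells, and let $M=\prod_iM_i$. Let $F$ be the product of those $P_j$ that do not vanish identically on $M$, and let $N$ be its zero set in $M$. Since $M$ is a connected analytic manifold, $\dim N<\dim M$. A generic tuple assigned to these flats and cells lies in $M\setminus N$. Define the closed sets

$$E_i=\{x\in M_i:\{x\}\times M_{-i}\subseteq N\}.$$

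The sets $M_i\setminus E_i$ belong to a fixed definable family, so they have $O(1)$ connected components. Choose a component $C_i$ for each $i$, and put $C=\prod_iC_i$. Every point of $M\setminus N$ lies in such a product. We show that $\psi$ varies by $O(\eta)$ on $C\setminus N$.

Decompose $N$ into cells. Let $N'$ be the closure in $M$ of the union of all their frontiers and all the cells of codimension at least two. Then $N'$ has codimension at least two, and $N$ is a smooth hypersurface near each point of $N\setminus N'$.

Take $z\in C\cap N\setminus N'$, and use a product chart with separate coordinates for each record. Near $z$, the set $N$ is a graph $u=\varphi(\cdot)$ over a rectangular neighborhood in the other coordinates. Say that $u$ belongs to provider $i$. The sign pattern is constant on each side of the graph, with values $\omega$ and $\omega'$. We claim that $g_\omega(z)=g_{\omega'}(z)$.

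Suppose not, and shrink the neighborhood until the ranges of $g_\omega$ and $g_{\omega'}$ on it are separated by a positive gap. If $\varphi$ did not depend on the other providers' coordinates, then $F(z_i,\cdot)$ would vanish on a nonempty open subset of $M_{-i}$. It would then vanish on all of $M_{-i}$, contradicting $z_i\notin E_i$.

So $\partial\varphi/\partial u'\ne0$ at some nearby point, for a coordinate $u'$ of another provider. Freeze all other coordinates at that point. Then $\varphi$ is strictly monotone in $u'$ on a short interval. For $s,t$ in this interval, let $x(s)$ be the record with $u=\varphi(s)$, and let $y(t)$ be the record with $u'=t$. The pair $(x(s),y(t))$ lies on one side of the graph when $s<t$, and on the other when $s>t$. These curves contain ladders of every length with a fixed gap, a contradiction.

By the claim, $\psi$ extends continuously from $C\setminus N$ to $C\setminus N'$. The latter set is connected, because a closed set of codimension at least two cannot disconnect a manifold. So the range of the extension is an interval. This interval is covered by the at most $3^s$ sets $g_\omega(M)$, each of diameter $O(\eta)$. Its length is therefore $O(\eta)$.

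Let $A_i$ consist of the $K$-tuples in $C_i$ whose records are assigned to the chosen flats. Let $c_A$ be any value of $\psi$ on $C\setminus N$. Different choices of flats, cells and components give disjoint boxes, and there are $\operatorname{poly}(1/\eta)$ choices. □

**Error and sample size.** By Lemmas A.6 and A.7,

$$\Big|v_\psi(\mu)-\sum_Ac_A\prod_i\mu_i^K(A_i)\Big|=O(\eta).$$

Measuring the boxes adds $O(\eta)$ error. Every $1/\tau_j$ is polynomial in $1/\eta$. Taking $\eta$ to be a small multiple of $\alpha$ proves the first case.

**Decidability.** Let $\gamma$ be the least gap between distinct values of a nonconstant $\psi$. For $L=1,2,\dots$, use Tarski's decision procedure to test two statements:

- There is no ladder of gap $\gamma$ and length $L$.
- There are frozen records, a number $c$, and semialgebraic curves $x,y$ on $(0,1)$ of description complexity at most $L$, in slots of different providers, such that $\psi(x(s),y(t))\le c$ for $s<t$ and $\psi(x(s),y(t))\ge c+\gamma$ for $s>t$.

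The first certifies case 1 of the theorem, and the second certifies case 2. Suppose that the second never holds. Lemma A.7, carried out with semialgebraic cells, uses only the absence of such curves, so $\psi$ is realizable. By the impossibility part, the first statement then holds for some $L$. Thus the procedure halts. □

### A.3 Proof of Theorem 3.2

**One round or two providers.** We use two known facts:

- A binary class of infinite Littlestone dimension contains threshold patterns of every length [Alon et al., 2019, following Shelah].
- For a fixed countable class $\mathcal H$ of finite Littlestone dimension, a $\delta$-private algorithm estimates the means of all its members within $\alpha$, with probability $1-\alpha$, from $\operatorname{poly}(1/\alpha,\log(1/\delta))$ records. This is the query release theorem of Ghazi et al. [2021] together with VC uniform convergence.

Suppose that $\operatorname{Lit}(\psi)<\infty$. Each provider releases estimates for $\mathcal H_i$, and the platform chooses any distribution $\nu_i$ that matches them within $\alpha$. Replacing $\mu_i$ by $\nu_i$ one provider at a time gives $|v_\psi(\mu)-v_\psi(\nu)|\le2Q\alpha$. So one round suffices.

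Suppose instead that some $\mathcal H_i$ has infinite dimension. Then there are arbitrarily long sequences $x_a\in\mathcal Z_i$ and $w_b\in\prod_{j\ne i}\mathcal Z_j$ with $\psi(x_a,w_b)=\mathbf I[a>b]$. For $Q=2$, Lemma A.3 excludes any number of rounds.

For general $Q$, turn a one-round protocol of error at most $1/4$ into a two-party protocol. The first party answers as provider $i$. The second takes her first record $b$ and privately simulates the other providers on constant samples given by $w_b$. She computes the output $o$ and announces one bit with mean $(1+o)/3$. This protocol is $\delta$-private and has the property in Lemma A.3 with gap $1/6$, a contradiction for large $n$.

**Separated queries.** For the remaining cases it suffices to take $Q=3$, since additional providers can have one-point record spaces. Call a query *separated* if it is the indicator of a union of boxes, any two of which have disjoint sides for at least two providers.

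The projections of these boxes to any two providers are disjoint. Hence $\sum_A\mu_i(A_i)\mu_j(A_j)\le1$ for $i\ne j$. It follows that, for each $k$,

$$\sum_{A:\,\mu_k(A_k)<\tau}\ \prod_i\mu_i(A_i)\le\tau.\tag{2}$$

Freezing one record leaves a union of rectangles with pairwise disjoint sides. So a separated query has no ladder of length four: value 1 at $(x_2,y_1)$, $(x_4,y_1)$ and $(x_4,y_3)$ forces value 1 at $(x_2,y_3)$.

**Lemma A.8.** *For all large $D$, there is a set $V\subseteq(\{\pm1\}^D)^3$ of size at most $2^{3D/2}$ with two properties:*

1. *Distinct members of $V$ are at Hamming distance more than $D/100$ in at least two of their three components.*
2. *For all $f_1,f_2,f_3:\{\pm1\}^D\to[0,1]$, with uniform expectations,*
$$\mathbb E_{w\in V}\prod_if_i(w_i)\ge\prod_i\mathbb Ef_i-2^{-D/5}.$$

*Proof.* Draw $\lfloor2^{3D/2}\rfloor$ independent uniform triples. Apply Hoeffding's inequality and a union bound over the $2^{3\cdot2^D}$ boxes. With probability tending to one, every box has empirical mass within $2\cdot2^{-D/4}$ of its uniform mass.

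A ball of radius $D/100$ has uniform mass at most $2^{-0.9D}$. So the expected fraction of triples that are close to another triple in two components is at most $3\cdot2^{-0.3D}$. With probability at least $1/2$, this fraction is at most $6\cdot2^{-0.3D}$. Delete these triples. Both properties then hold for indicators, and the second extends to $[0,1]$-valued functions by multilinearity. □

Let $\psi_{m,D}$ have one box for each $w\in V$, whose $i$-th side is the ball of radius $D/(200m)$ around $w_i$. This query is separated. A *disjoint union* of queries has disjoint record spaces for its blocks, and value 0 on triples that mix blocks. Define:

- $\Psi_m$, the disjoint union of $\psi_{m,D}$ over all large $D$.
- $\Phi$, the disjoint union, over all $m$ and large $D$, of all restrictions of $\psi_{m,D}$ to at most $m$ records per provider.

Every restriction of $\Psi_m$ to at most $m$ records per provider is, after renaming, a restriction of $\Phi$.

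**Lemma A.9.** *The query $\Phi$ is realizable in two rounds.*

*Proof.* Within a block, join two records of the same provider if their distance is at most $D/(100m)$. Label each record by its block and connected component. Each side of a box has a single label.

If the $i$-th sides of the boxes of $w$ and $w'$ have the same label, then $w_i$ and $w'_i$ are within distance $D/100$, because a component has at most $m$ records. By Lemma A.8, the labels of the first two sides therefore determine the box.

In the first round, providers 1 and 2 list their labels at level $\tau$. This identifies at most $4/\tau^2$ boxes. By (2), all other boxes have total mass at most $2\tau$. The second round measures the identified boxes. □

**Lemma A.10.** *No $\Psi_m$ is realizable.*

*Proof.* Work in the block with $D=n^3$, and put $\sigma=1/(2000m)$. Provider $i$ samples from $\mu_{\theta_i}$ in one of two experiments.

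In experiment 0, the $\theta_i$ are independent standard Gaussians. One record from each provider then forms a uniform triple, so the mean score is at most $2^{1.5D}\cdot2^{-2.7D}$.

In experiment 1, draw $w$ uniformly from $V$ and condition on $\operatorname{sign}\theta_i=w_i$. By Markov's inequality, a record leaves its ball with probability at most $1/30$. So the mean score is at least $0.9$.

Let $P_0,P_1$ be the transcript laws. In experiment 0, given $T=t$, the three vectors $\operatorname{sign}\theta_i$ are independent. Let $f_{i,t}$ be their densities with respect to the uniform distribution. Bayes' rule gives

$$P_1(t)=P_0(t)\,\mathbb E_{w\in V}\prod_if_{i,t}(w_i).$$

Put $\lambda=2^{D/20}$ and $\xi_{i,t}=\mathbb E[f_{i,t}\mathbf I[f_{i,t}>\lambda]]$. Applying Lemma A.8 to the functions $f_{i,t}\mathbf I[f_{i,t}\le\lambda]/\lambda$ yields

$$P_1(t)\ge P_0(t)\Big(1-\sum_i\xi_{i,t}-2^{-D/20}\Big).$$

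Since $x\ln x\ge-1$, we have $\xi_{i,t}\le(\mathbb E[f_{i,t}\ln f_{i,t}]+1)/\ln\lambda$. Averaging over $t$ and using Lemma A.4,

$$\operatorname{TV}(P_0,P_1)\le\frac{3(\Lambda+1)}{\ln\lambda}+2^{-D/20}=O\big(m^2n^2(1/D+\delta_n)\big)+2^{-D/20}=o(1).$$

The error is therefore at least $0.45-o(1)$. □

Finally, suppose that a dimension characterizes realizability in $r\ge2$ rounds. By Lemma A.9, $\Phi$ has finite dimension $k$. Put $m=m(k+1)$. By Lemma A.10, $\Psi_m$ has infinite dimension. So some restriction of $\Psi_m$ to at most $m$ records per provider has dimension at least $k+1$. This is also a restriction of $\Phi$, a contradiction. □

### A.4 Proof of Theorem 3.3

**The query.** There are $2r$ steps. Provider $i\in\{1,2,3\}$ *holds* step $l$ if $l\not\equiv i\pmod3$. Her record is a finitely supported table $z$. For each step $l$ that she holds, it assigns a value $z(u)\in\mathbb N$ to every word $u\in\mathbb N^{l-1}$.

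For each path $a\in\mathbb N^{2r}$, form a box with sides

$$A_{a,i}=\{z:z(a_{<l})=a_l\text{ for every step }l\text{ held by }i\}.$$

Let $\psi$ be the indicator of their union. The first step at which two paths differ has two holders, so $\psi$ is separated.

**Upper bound.** Maintain a list of prefixes, starting with the empty word. In round $t+1$, for $0\le t<r$, one provider holds both steps $2t+1$ and $2t+2$. For each listed prefix $u$ of length $2t$, she lists the pairs $(z(u),z(u,z(u)))$ at level $\tau$. These pairs extend $u$.

After $r$ rounds, at most $(2/\tau)^r$ paths are listed. They include every path whose three sides have mass at least $\tau$. By (2), the other paths contribute at most $3\tau$. One more round measures the listed boxes.

**Hard tasks.** Consider an $r$-round protocol. Let $B=2^b\in[n^3,2n^3]$, and restrict all letters and values to $\{0,\dots,B-1\}$. A record is then a string of at most $D=2rbB^{2r}$ bits. Put $\sigma=1/(20rb)$. Since $\delta_nD\to0$, the bound of Lemma A.4 satisfies $\Lambda/B\to0$.

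For $j=(j_1,j_2,j_3)\in\{0,\dots,2r\}^3$, define an experiment $P_j$. Draw a uniform path $a$. Independently for each $i$, draw a standard Gaussian $\theta_i$, conditioned on its signs spelling $a_l$ at the entry $a_{<l}$ for every step $l\le j_i$ that she holds. Provider $i$ samples from $\mu_{\theta_i}$. We call $j_i$ her *depth*.

Let $T_t$ be the transcript after $t$ rounds. We prove by induction:

$(\ast_t)$ *The laws of $(a,T_t)$ under all $P_j$ with $\min_ij_i\ge2t$ are within $o(1)$ in total variation.*

The case $t=0$ is immediate. Assume $(\ast_t)$ for some $t<r$. Let $k_i\in\{2t,2t+1,2t+2\}$ satisfy $k_i+1\equiv i\pmod3$, so that provider $i$ does not hold step $k_i+1$.

**Changing one depth.** Fix $i$, write $k=k_i$, and take $k'\ge k$. Let $P$ and $P'$ give provider $i$ depths $k$ and $k'$, respectively, and give the others depth $2t$. We claim that the two laws of $(a,T)$ are within $\sqrt{\Lambda/(2B)}$.

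This is trivial if $k=2r$. Otherwise, condition on $a_{\le k}$. For each letter $c$, let $\theta^{(c)}$ be the part of $\theta_i$ indexed by words beginning with $(a_{\le k},c)$. Under $P$, these blocks are independent standard Gaussians, independent of all other parameters. Regard the rest of the experiment as part of the mechanism. Lemma A.4 and the independence of the blocks give

$$\sum_cI(\theta^{(c)};T)\le\Lambda.$$

Under $P$, the suffix $a_{>k}$ is uniform and independent of $T$. To generate $P'$, first draw the parameters and the transcript as under $P$. Then generate $a_l$ for $l>k$ in order. Read it from the signs of $\theta_i$ at $a_{<l}$ if provider $i$ holds step $l$ and $l\le k'$, and draw it uniformly otherwise. This gives the required joint law, because each entry read is uniform and has not been read before.

Provider $i$ does not hold step $k+1$, so $c=a_{k+1}$ is uniform and independent of the parameters and the transcript. The rest of the path is a randomized function of $\theta^{(c)}$. Replacing that block by an independent copy would make it uniform and independent of $T$. By Pinsker's inequality, the two laws differ by at most

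$$\frac1B\sum_c\sqrt{I(\theta^{(c)};T)/2}\le\sqrt{\Lambda/(2B)},$$

as claimed.

**Completing the induction.** Under any $P_j$, the providers are independent given $a$. By the rectangle property, their answers in round $t+1$ are independent given $(a,T_t)$. The conditional law of provider $i$'s answer depends on $j$ only through $j_i$. Call it $\kappa_i^{j_i}$, and define it arbitrarily on null events.

The claim implies that $\operatorname{TV}(\kappa_i^{k_i},\kappa_i^{k'})$ has mean at most $2\sqrt{\Lambda/(2B)}=o(1)$ under $P$. By $(\ast_t)$, its mean is also $o(1)$ under every $P_j$ with $\min_ij_i\ge2t$. Replace the three conditional laws one at a time, and use $(\ast_t)$ for the law of $(a,T_t)$. We obtain:

$$\text{All }P_j\text{ with }j_i\ge k_i\text{ for every }i\text{ give laws of }(a,T_{t+1})\text{ within }o(1).\tag{3}$$

Since $k_i\le2t+2$, this proves $(\ast_{t+1})$.

**The final round.** Take $t=r-1$, and let $i$ be the provider with $k_i=2r-2$. She holds step $2r$. By (3), the full transcript has nearly the same law in the following two experiments.

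In the first, all depths are $2r$. The path occupies $4rb$ bits of a triple of records, and each is flipped with probability at most $\sigma/3$. So the mean score is at least $0.9$.

In the second, provider $i$ has depth $2r-2$ and the others have depth $2r$. With probability at least $0.9$, the other two records lie in the sides of the box of $a$. In that case, no other box can contain the triple. Provider $i$'s entry at $a_{<2r}$ is uniform and independent of $a$, so the mean score is at most $0.1+1/B$.

Every $r$-round protocol therefore has error at least $0.4-o(1)$. □
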